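\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}

\title{Optimal Acceleration of Alternating Minimization\\ in Non-Euclidean Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tupitsa, Dvurechensky, Gasnikov and Guminov accelerated alternating minimization for smooth unconstrained problems in the Euclidean norm. The plain method also converges linearly with non-smooth block terms and in arbitrary norms. We study how much acceleration is possible in that generality. For $n$ blocks with $\ell_p$ or Schatten-$p$ norms, $2\le p\le\infty$, and condition number $\kappa$, we give a method that halves the residual in $O((n\kappa)^{p/(p+2)})$ iterations and accesses the non-smooth terms only by block minimization. We prove that the exponent is optimal even for smooth strongly convex functions of two blocks. For Schatten norms the lower bound covers all randomized methods, so in the spectral norm plain alternating minimization is optimal up to logarithmic factors.
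\end{abstract}

\noindent\textbf{Keywords:} alternating minimization, acceleration, non-Euclidean norms, lower complexity bounds.

\section{Introduction}
This paper deals with the problem
\begin{equation}\label{problem}
\min_{x=(x_1,\dots,x_n)} F(x)\equiv f(x)+g_1(x_1)+\dots+g_n(x_n),
\end{equation}
where $f$ is convex and $L$-smooth and the $g_i$ are proper closed convex functions, which may include constraints. Exact minimization over one block, with the others fixed, is assumed to be available. We ask how fast \eqref{problem} can be solved in terms of $\kappa=L/\mu$, where $\mu$ is the strong convexity constant and both constants refer to a given norm.

For two blocks, alternating minimization has rate $O(1/k)$ \cite{beck}. Tupitsa, Dvurechensky, Gasnikov and Guminov \cite{tdgg} prove linear convergence with complexity $O(\kappa\ln(1/\varepsilon))$ and observe that this holds in every norm; see also \cite{both}. Their main theorem, which builds on \cite{gdtg}, is the accelerated estimate
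\begin{equation}\label{old}
f(x^k)-f^*\le nLR^2\min\Big\{\frac4{k^2},\Big(1-\sqrt{\frac{\mu}{nL}}\Big)^{k-1}\Big\},
\end{equation}
where $R$ is the initial distance to the solution. It requires $g_i=0$ and the Euclidean norm. Other accelerated alternating schemes treat two blocks with quadratic coupling \cite{ctv} or unconstrained problems \cite{do}. The accelerated coordinate methods of \cite{fr,lsd} admit general $g_i$, but need their proximal operators and are Euclidean.

For gradient methods in $\ell_p$, $p\ge2$, the rate $k^{-1-2/p}$ and its use with restarts go back to Nemirovskii and Nesterov \cite{nn}. Guzm\'an and Nemirovski \cite{gn} show that this rate is optimal for convex functions on $\ell_p$ and Schatten balls. Later work covers uniformly convex regularizers \cite{dg} and mismatched norms \cite{mbgm,log}. For $p>2$ the bound of \cite{gn} does not pass to strongly convex functions by the usual regularization. A $\mu$-strongly convex function on $\ell_p^T$ varies by $\Omega(\mu T^{1-2/p})$ on the unit ball, and balancing this against $LT^{-1-2/p}$ gives only $T\sim\sqrt\kappa$. To our knowledge, the optimal exponent of $\kappa$ was only known to lie between $1/2$ and $p/(p+2)$.

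We first extend \eqref{old} to problem \eqref{problem} and to non-Euclidean norms, with complexity
\[
O\big((n\kappa)^{p/(p+2)}\ln(1/\varepsilon)\big).
\]
For $p=2$ and $g_i=0$ this is the complexity given by \eqref{old}. The exponent is that of \cite{nn}; the new point is that block minimization is the only access to the $g_i$ that is needed. Our second and principal result closes the gap above: the exponent $p/(p+2)$ is optimal under strong convexity, even when gradients, exact block minimization and exact line search are all allowed. We prove this for all randomized methods in Schatten norms, for all zero-respecting methods in $\ell_p$, and for all deterministic methods in $\ell_p$ with $p\le6$. The proof rests on a chain function of $T$ variables with $\ell_\infty$ condition number $O(T\ln^4T)$, compared with order $T^2$ for Nesterov's quadratic chain.

\section{Alternating minimization step and notation}
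Each block is a finite-dimensional space with its own norm. On the product we put $\|x\|^2=\sum_i\|x_i\|^2$, so the dual norm satisfies $\|\theta\|_*^2=\sum_i\|\theta_i\|_*^2$. The Euclidean (Frobenius) norm is written $|\cdot|$. We assume that the block subproblems are solvable, that the solution set $X^*$ is non-empty, and that
\begin{equation}\label{smooth}
0\le D(z,x):=f(z)-f(x)-\la\nabla f(x),z-x\ra\le\frac L2\|z-x\|^2\quad\text{for all }x,z.
\end{equation}
The function $D(\cdot,x)$ is non-negative and $L$-smooth. Minimizing its quadratic upper bound at $z$ gives the standard inequality
\begin{equation}\label{coco}
\|\nabla f(z)-\nabla f(x)\|_*^2\le2L\,D(z,x).
\end{equation}
For linear convergence we use only the following consequence of strong convexity:
\begin{equation}\label{growth}
F(x)-F^*\ge\frac\mu2\dist(x,X^*)^2\quad\text{for all }x.
\end{equation}

\begin{algorithm}[H]
\caption{Alternating step}\label{step}
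\begin{algorithmic}[1]
\REQUIRE A point $y$, possibly infeasible.
\STATE Set $z^0=y$.
\FOR{$i=1,\dots,n$}
\STATE Obtain $z^i$ from $z^{i-1}$ by minimizing $f+g_i$ over block $i$.
\STATE Set $G_i=\nabla_if(y)-\nabla_if(z^i)$.
\ENDFOR
\ENSURE $x^+=z^n$ and $G=(G_1,\dots,G_n)$.
\end{algorithmic}
\end{algorithm}

When all $g_i=0$, one may use the greedy step of \cite{gdtg,tdgg} instead: take $G=\nabla f(y)$ and obtain $x^+$ from $y$ by minimizing over the single block with the largest $\|G_i\|_*$. Either way, $G$ satisfies the inequality known for the gradient mapping of a proximal step \cite{book,bt}.

\begin{lemma}\label{lem:step}
For both steps and every $u$,
\begin{equation}\label{model}
F(u)\ge F(x^+)+\la G,u-y\ra+\frac1{2nL}\|G\|_*^2.
\end{equation}
\end{lemma}
\begin{proof}
For the greedy step, \eqref{smooth} gives $f(y)-f(x^+)\ge\|G\|_*^2/(2nL)$, and \eqref{model} follows by convexity. In Algorithm~\ref{step}, optimality means $-\nabla_if(z^i)\in\partial g_i(x_i^+)$. Hence
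\begin{align*}
F(u)&\ge f(y)+\la\nabla f(y),u-y\ra+\sum_i\big[g_i(x_i^+)-\la\nabla_if(z^i),u_i-x_i^+\ra\big]\\
&=F(x^+)+\la G,u-y\ra+\sum_i\big[f(z^{i-1})-f(z^i)-\la\nabla_if(z^i),y_i-x_i^+\ra\big].
\end{align*}
The last sum is $\sum_iD(z^{i-1},z^i)$. Put $\Delta^j=\nabla f(z^{j-1})-\nabla f(z^j)$, so that $G_i=\sum_{j\le i}\Delta^j_i$. By the Cauchy--Schwarz inequality and \eqref{coco},
\[
\|G\|_*^2\le n\sum_{i}\sum_{j\le i}\|\Delta_i^j\|_*^2\le n\sum_j\|\Delta^j\|_*^2\le2nL\sum_jD(z^{j-1},z^j).\qedhere
\]
\end{proof}

\section{Uniform convexity condition}
Let $p\in[2,\infty]$, $1/p+1/q=1$ and $\sigma\ge1$. We suppose that in every block
\begin{equation}\label{uc}
\|\theta+h\|_*^2+\|\theta-h\|_*^2\le2\big(\|\theta\|_*^q+\sigma^q\|h\|_*^q\big)^{2/q}\quad\text{for all }\theta,h.
\end{equation}
Every norm satisfies \eqref{uc} with $p=\infty$ and $\sigma=1$; in this case $p/(p+2)$ means $1$. The $\ell_p$ and Schatten-$p$ norms, $2\le p<\infty$, satisfy it with $\sigma=1$, by Clarkson's inequality
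\[
\Big(\tfrac12\|\theta+h\|_q^p+\tfrac12\|\theta-h\|_q^p\Big)^{1/p}\le\big(\|\theta\|_q^q+\|h\|_q^q\big)^{1/q}.
\]
The $\ell_s$ and Schatten-$s$ norms with $1<s\le2$ satisfy it with $p=2$ and $\sigma^2=1/(s-1)$. See \cite{bcl} for both facts.

Put $\beta=1-2/p$, and let $J(\theta)$ be a subgradient of $\frac12\|\cdot\|_*^2$ at $\theta$.

\begin{lemma}\label{lem:uc}
For all $k\ge1$ and all $\theta,h$ in the product space,
\[
\|\theta+h\|_*^2\le\Big(1+\frac\beta k\Big)\|\theta\|_*^2+2\la h,J(\theta)\ra+6\sigma^2k^\beta\|h\|_*^2.
\]
\end{lemma}
\begin{proof}
We have $2/q=1+\beta$. For $a,b\ge0$, convexity gives
\[
(a+b)^{1+\beta}\le\Big(1+\frac1{2k}\Big)^\beta a^{1+\beta}+(1+2k)^\beta b^{1+\beta}\le\Big(1+\frac\beta{2k}\Big)a^{1+\beta}+3k^\beta b^{1+\beta}.
\]
Apply this in \eqref{uc}, sum over the blocks, and subtract $\|\theta-h\|_*^2\ge\|\theta\|_*^2-2\la h,J(\theta)\ra$.
\end{proof}

\section{Accelerated Alternating Minimization}
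The method feeds the vectors $G$ into a momentum scheme of the type used in \cite{nn}.

\begin{algorithm}[H]
\caption{Accelerated alternating minimization in a general norm}\label{aam}
\begin{algorithmic}[1]
\REQUIRE A point $x^0$.
\STATE Set $\theta^0=0$ and $\gamma_k=(12\sigma^2nLk^\beta)^{-1}$.
\FOR{$k\ge1$}
\STATE Set $v^k=x^0-\gamma_kJ(\theta^{k-1})$ and $y^k=\frac{k-1}{k+1}x^{k-1}+\frac2{k+1}v^k$.
\STATE Make a step from $y^k$ and call its output $(x^k,G^k)$.
\STATE Set $\theta^k=\theta^{k-1}+kG^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:key}
Let $A_k=k(k+1)/2$ and $x^*\in X^*$. Then for $k\ge1$
\[
A_k\big(F(x^k)-F^*\big)+\frac{\gamma_k}2\|\theta^k\|_*^2\le\la\theta^k,x^0-x^*\ra.
\]
\end{lemma}
\begin{proof}
Add \eqref{model} at $u=x^{k-1}$ and $u=x^*$ with weights $A_{k-1}$ and $k$. Since $A_ky^k=A_{k-1}x^{k-1}+kv^k$,
\[
A_k(F(x^k)-F^*)\le A_{k-1}(F(x^{k-1})-F^*)+k\la G^k,v^k-x^*\ra-\frac{A_k}{2nL}\|G^k\|_*^2.
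\]
For $k\ge2$ we have $\gamma_{k-1}/\gamma_k\ge e^{\beta/k}\ge1+\beta/k$. So Lemma~\ref{lem:uc} gives
\[
\frac{\gamma_k}2\|\theta^k\|_*^2\le\frac{\gamma_{k-1}}2\|\theta^{k-1}\|_*^2+k\la G^k,x^0-v^k\ra+\frac{k^2}{4nL}\|G^k\|_*^2.
\]
For $k=1$ both inequalities hold without the first term on the right. Add them, use $A_k\ge k^2/2$, and sum over the iterations.
\end{proof}

\begin{theorem}\label{th:upper}
Assume \eqref{smooth} and \eqref{uc}, and let $R=\dist(x^0,X^*)$. Algorithm~\ref{aam} satisfies
\[
F(x^k)-F^*\le\frac{12\sigma^2nLR^2}{k^{1+2/p}}.
\]
If \eqref{growth} also holds and the algorithm is restarted from its last iterate every
\[
K=\big\lceil(48\sigma^2nL/\mu)^{p/(p+2)}\big\rceil
\]
iterations, then the residual after $s\ge1$ runs is at most $2^{-s-1}\mu R^2$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:key} gives $A_k(F(x^k)-F^*)\le R^2/(2\gamma_k)$, which implies the first claim. A run of length $K$ from a point $x$ therefore ends with residual at most $\frac\mu4\dist(x,X^*)^2$. By \eqref{growth} this is at most $\frac12(F(x)-F^*)$.
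\end{proof}

\section{Application}
Take the least squares loss $f(x)=\frac12|W_1x_1+\dots+W_nx_n-b|^2$, where each $W_i$ has full column rank, together with arbitrary terms $g_i$. Suppose that \eqref{smooth} and \eqref{growth} hold for some block norms. Then $|W_ih_i|^2\le L\|h_i\|^2$. In the Euclidean block norms $h_i\mapsto|W_ih_i|$ the two assumptions therefore hold with constants $n$ and $\mu/L$. Algorithm~\ref{aam} with $J(\theta)_i=(W_i^TW_i)^{-1}\theta_i$ halves the residual in $\lceil n\sqrt{48\kappa}\rceil$ iterations.

Thus quadratic problems admit the exponent $1/2$ whatever norm defines $\kappa$. A function that forces a larger exponent has to be non-quadratic.

\section{Lower bound under strong convexity}
In this section $n=2$, $g_1=g_2=0$ and $x^0=0$. A \emph{call} is a pair of points $(x,x')$. The oracle returns $f(x)$, $\nabla f(x)$, the two points obtained from $x$ by exact minimization over one block, and the minimizer of $f$ on the segment $[x,x']$.

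A \emph{method} chooses its calls and its output as measurable functions of the earlier answers and a random seed. It may know the norm, $L$ and $\mu$. Following \cite{cdhs}, it is \emph{zero-respecting} if its points vanish in every coordinate in which all previously returned vectors vanish. Examples are plain alternating minimization, the accelerated method of \cite{tdgg}, and Algorithm~\ref{aam} with the usual $\ell_p$ duality map. Below, $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{th:lower}
Let $p\in[2,\infty]$ and $\kappa=L/\mu\ge C$. Consider any of the following settings, with block dimensions chosen suitably in terms of $p$ and $\kappa$:
\begin{enumerate}
\item[(a)] Schatten-$p$ block norms and an arbitrary randomized method;
\item[(b)] $\ell_p$ block norms and a zero-respecting method, possibly randomized;
\item[(c)] $\ell_p$ block norms with $p\le6$ and an arbitrary deterministic method.
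\end{enumerate}
If the method makes at most $c(\kappa/\ln^4\kappa)^{p/(p+2)}$ calls, then there is an $L$-smooth, $\mu$-strongly convex function $f$ for which, with probability at least $1/2$, its output $\hat x$ satisfies
\[
f(\hat x)-f^*\ge\frac c{\ln^3\kappa}\big(f(0)-f^*\big)>0.
\]
\end{theorem}

An iteration of Algorithm~\ref{aam} takes at most three calls. At this accuracy Theorems~\ref{th:upper} and~\ref{th:lower} thus agree up to a power of $\ln\kappa$. We do not claim that the factors depending on $n$ and $\varepsilon$ are optimal, and the cases of $\ell_p$ outside (b) and (c) remain open.

Throughout the proof $T=2^\Lambda$, where the integer $\Lambda$ exceeds a sufficiently large absolute constant. Dots denote derivatives along a line.

\subsection{A smooth maximum}
As in \cite{gn}, we smooth a maximum in such a way that terms well below the largest have no influence. Let $0<\delta\le1/2$, $\lambda=2\Lambda+2$ and $\varphi(s)=\big((s-1+\delta)/\delta\big)_+^\lambda$. For at most $2T$ numbers $w_j\ge0$ with maximum $\bar w>0$, define $M=M_\delta(w)$ by
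\[
\sum_j\varphi(w_j/M)=1.
\]
The left side is at least $1$ at $M=\bar w$, vanishes at $M=\bar w/(1-\delta)$, and has negative derivative wherever it is positive. So $M$ is well defined, lies between these two values, and is a $C^2$ function of $w$. Call $w_j$ \emph{inactive} if $w_j\le(1-\delta)\bar w$, and \emph{active} otherwise. Deleting inactive terms does not change $M$.

\begin{lemma}\label{lem:max}
If the $w_j$ are non-negative quadratic polynomials on a line and $\ddot w_j\le B$, then
\[
\min_{j\ \mathrm{active}}\ddot w_j\le\ddot M\le74\lambda B/\delta.
\]
\end{lemma}
\begin{proof}
Put $s_j=w_j/M\le1$, $S=\sum s_j\varphi'(s_j)$ and $\pi_j=\varphi'(s_j)/S$. The weights $\pi_j$ vanish on inactive terms, and $1\le\sum\pi_j\le2$. Differentiating the defining equation twice gives
\[
\dot M=\sum_j\pi_j\dot w_j,\qquad\ddot M=\sum_j\pi_j\ddot w_j+\frac1{MS}\sum_j\varphi''(s_j)(\dot w_j-s_j\dot M)^2.
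\]
This proves the lower bound.

Non-negativity of $w_j$ implies $\dot w_j^2\le2w_j\ddot w_j\le2MB$, so $(\dot w_j-s_j\dot M)^2\le18MB$. The numbers $z_j=\varphi(s_j)^{1/\lambda}$ satisfy $\sum z_j^\lambda=1$. Hence $\sum z_j^{\lambda-1}\ge1$ and, by H\"older's inequality, $\sum z_j^{\lambda-2}\le(2T)^{2/\lambda}=2$. Thus $S\ge\lambda/(2\delta)$ and $\sum\varphi''(s_j)\le2\lambda^2/\delta^2$, and $\ddot M\le2B+72\lambda B/\delta$.
\end{proof}

\subsection{The hard function}
Nesterov's chain $\sum(y_j-y_{j-1})^2$ \cite{book} reveals one coordinate per gradient. Adding shortcuts $(y_b-y_a)^2$ over dyadic intervals makes it much better conditioned in $\ell_\infty$, but reveals distant coordinates. We switch a shortcut on only when some later difference is comparably large, which certifies that the method has already passed $b$. Few shortcuts can be off at once, because the sizes of those that are off decrease geometrically.

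Let $u_1,\dots,u_T$ be pairwise orthogonal vectors, each of Euclidean length $1$ or $0$. Put
\[
y_0=1,\quad y_j=\la u_j,x\ra,\quad\rho=\sqrt{1+|x|^2},\qquad\nu=T^{-3},\quad\eta=\nu^4/4,\quad\zeta=T^{-14}.
\]
For $r\in\{1,2,4,\dots,T\}$, a \emph{cell} of length $r$ is a set $I=\{a+1,\dots,b\}\subset\{1,\dots,T\}$, where $a$ is a multiple of $r$ and $b=a+r$. For each length $r$, which we omit from the notation, define
\[
e_j=\Big(2-\frac{j-a}r\Big)(y_j-y_a)^2\quad\text{for $j$ in the cell }\{a+1,\dots,a+r\},
\]
and $e_{T+1}=\nu^2y_T^2$. In particular $e_b=(y_b-y_a)^2$. Let $H_I(x)$ be the smooth maximum, with $\delta=1/(10r)$, of the following terms:
\begin{itemize}
\item the \emph{floor} $\eta\rho^2$;
\item the \emph{inner terms} $2e_j$, $j\in I$;
\item the \emph{bridges} $e_b+16e_j$, $b<j\le T+1$.
\end{itemize}
For a weight $\alpha\in[T^{-1/3},1]$, and with $I$ running over the cells of all lengths, set
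\begin{equation}\label{hard}
f(x)=\alpha\sum_IH_I(x)+P(x),\qquad P(x)=\frac12|x|^2-\frac12\sum_{j=1}^T\big(|y_j|-\nu\rho\big)_+^2.
\end{equation}
This function is non-negative and $C^1$. On any line it is $C^2$ away from the finitely many points where some $|y_j|=\nu\rho$. For a direction $h$ write
\[
d=\max_j|\la u_j,h\ra|,\qquad h^\perp=h-\sum_j\la u_j,h\ra u_j.
\]

\begin{lemma}\label{lem:curv}
Along any line with direction $h$, outside a finite set,
\[
\frac{\alpha d^2}{10\Lambda^2}+\frac12|h^\perp|^2\le\ddot f\le C\big(\alpha T\Lambda^2d^2+|h|^2\big).
\]
\end{lemma}
\begin{proof}
We have $|y_j|\le\rho$, $|\dot\rho|\le|h|$ and $0\le\ddot\rho\le|h|^2/\rho$. Where $|y_j|>\nu\rho$, the second derivative of $\frac12(|y_j|-\nu\rho)^2$ therefore differs from $\dot y_j^2$ by at most $4\nu|h|^2$. Since $|h|^2\le Td^2+|h^\perp|^2$,
\begin{equation}\label{P}
\Big|\ddot P-|h^\perp|^2-\sum_{j:\,|y_j|<\nu\rho}\dot y_j^2\Big|\le4T\nu|h|^2\le\frac{4d^2}T+\frac{4|h^\perp|^2}{T^2}.
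\end{equation}

\emph{Upper bound.} As $\ddot e_j\le16d^2$, Lemma~\ref{lem:max} applies with $B=272d^2+2\eta|h|^2$ and gives $0\le\ddot H_I\le Cr\Lambda B$. There are $T/r$ cells of length $r$, so $\sum_I\ddot H_I\le CT\Lambda^2B$. Combine this with \eqref{P}.

\emph{Lower bound.} Choose $i\ge1$ with $|\dot y_i|=d$. If $|y_i|<\nu\rho$, the claim follows from \eqref{P}. So let $|y_i|>\nu\rho$. For a cell $I\subset\{1,\dots,i\}$ with last element $b$, put
\[
E_I=\max_{j\in I}e_j,\qquad E_I^+=\max_{b<j\le T+1}e_j.
\]
The number $y_i-y_T$ is a signed sum of at most $T$ differences $y_j-y_a$ taken from the later cells of the same length. Each is at most $(E_I^+)^{1/2}$ in absolute value, and $|y_T|\le(E_I^+)^{1/2}/\nu$. Thus $\nu\rho\le(T+1/\nu)(E_I^+)^{1/2}$. We also have $e_j\le4(y_j^2+y_a^2)$ for $j\le T$. It follows that
\begin{equation}\label{range}
E_I^+\ge\eta\rho^2,\qquad E_I\le4\rho^2.
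\end{equation}

Call $I$ \emph{good} if it has length $1$ or $E_I\le4E_I^+$, and \emph{bad} otherwise. The largest bridge is at least $16E_I^+$, so the floor is inactive by \eqref{range}. If $E_I\le4E_I^+$, the inner terms are inactive as well. If the length is $1$, the only inner term is $2e_b$. In a good cell, then, every active term contains $e_b$, and Lemma~\ref{lem:max} gives
\begin{equation}\label{good}
\ddot H_I\ge2(\dot y_b-\dot y_a)^2.
\end{equation}

Let $I_1,\dots,I_k$ be the bad cells of one length, from left to right. Then $E_{I_s}>4E_{I_{s+1}}$ for $s<k$, and $E_{I_k}>4\eta\rho^2$. By \eqref{range}, $4^k\eta<4$, that is, $k<6\Lambda+2$.

The binary expansion of $i$ partitions $\{1,\dots,i\}$ into at most $\Lambda$ cells. Keep halving bad cells until all cells of the partition are good. Each halving adds one cell, so the final partition has at most $\Lambda+\Lambda(6\Lambda+2)\le10\Lambda^2$ cells. Their increments $\dot y_b-\dot y_a$ sum to $\dot y_i$. By \eqref{good} and the Cauchy--Schwarz inequality, $\sum_I\ddot H_I\ge d^2/(5\Lambda^2)$. The claim now follows from \eqref{P}, because $4/T\le\alpha/(10\Lambda^2)$.
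\end{proof}

From now on the $u_j$ are orthonormal. Let $f_t$ be the function \eqref{hard} with $u_{t+1},\dots,u_T$ replaced by zero. It is strongly convex by Lemma~\ref{lem:curv}. For $1\le t\le T$ define the open set
\[
\Omega_t=\{x:\ |y_j|<\zeta\rho\ \text{ for all }j\ge t\}.
\]

\begin{lemma}\label{lem:chain}
We have $f=f_t$ on $\Omega_t$.
\end{lemma}
\begin{proof}
The summands of $P$ with $j>t$ vanish on $\Omega_t$. Fix a cell $I$ of length $r$ and regard its terms as functions of $(y,\rho)$. We show that every term containing some $e_j$ with $j>t$ is inactive, provided $|y_s|\le\rho$ for all $s$ and $|y_s|\le\zeta\rho$ for $s\ge t$. This applies to both $f$ and $f_t$. The remaining terms do not involve $y_{t+1},\dots,y_T$, so the lemma follows.

Suppose first that $y_s=0$ for all $s\ge t$, and let $j>t$. Either $e_j=0$, or $j$ and $t$ lie in the same cell and
\begin{equation}\label{priority}
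e_t\ge\Big(1+\frac1{2r}\Big)e_j.
\end{equation}
A non-zero inner term $2e_j$ is thus dominated by the inner term $2e_t$. Now take a bridge $w=e_b+16e_j$. If $16e_j\le e_b/2$, then $w$ is at most $3/4$ of the inner term $2e_b$. Otherwise $16e_j>w/3$ and $t$ lies in the cell of $j$. Then $e_b+16e_t$ is also a bridge, and it is at least $(1+\frac1{6r})w$ by \eqref{priority}. In all cases the term is at most $(1-\frac1{7r})\bar w$.

Allowing $|y_s|\le\zeta\rho$ for $s\ge t$ changes each $e_j$ by at most $16\zeta\rho^2$, and each term by at most $272\zeta\rho^2$. The floor gives $\bar w\ge\eta\rho^2$. The terms in question are therefore at most
\[
\Big(1-\frac1{7r}+\frac{544\zeta}\eta\Big)\bar w\le\Big(1-\frac1{10r}\Big)\bar w,
\]
since $\zeta/\eta=4T^{-2}$ and $r\le T$.
\end{proof}

\begin{lemma}\label{lem:gap}
Every $x\in\Omega_T$ satisfies $f(x)-f^*\ge(f(0)-f^*)/(2000\Lambda^3)>0$.
\end{lemma}
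\begin{proof}
At the origin $P=0$. The $\Lambda+1$ cells with $a=0$ have $H_I\le5$, and all others have $H_I\le2\eta$. So $f(0)-f^*\le f(0)\le10\alpha\Lambda$. At $\bar x=\sum u_j$ we have $H_I\le32\nu^2$ and $P\le T\nu\sqrt{T+1}$, so $f(\bar x)\le1/T$.

Let $h=x-\bar x$. If $d^2+|h^\perp|^2<1/4$, then $y_T>1/2$ and $\rho\le2\sqrt T$ at $x$, contradicting $x\in\Omega_T$. So Lemma~\ref{lem:curv} gives $\ddot f\ge\alpha/(40\Lambda^2)$ in direction $h$. As $f\ge0$ at the midpoint of $x$ and $\bar x$, we get $f(x)+f(\bar x)\ge\alpha/(160\Lambda^2)$. Hence
\[
f(x)-f^*\ge f(x)-f(\bar x)\ge\frac\alpha{160\Lambda^2}-\frac2T\ge\frac\alpha{200\Lambda^2}.
\]
This applies to $x=0$ as well, so $f(0)>f^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
We choose the $u_j$ while the method runs, as in the resisting oracle and random rotation arguments of \cite{ws,cdhs}. The vector $u_j$ lies in block $1$ for odd $j$ and in block $2$ for even $j$. Let the method make $N=T/2-1$ calls.

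\emph{Simulated run.} On the $k$-th call $(x,x')$, do the following for $t=2k-1$ and then for $t=2k$. Choose $u_t$, and obtain $z^t$ from $x$ by minimizing $f_t$ over the block that does not contain $u_t$. Return $z^{2k-1}$ and $z^{2k}$ as the block minimizers. Return the value, the gradient and the segment minimizer of $f_{2k}$. After the output $\hat x$ is produced, choose $u_{T-1}$ and $u_T$.

Consider the query points, the points $z^t$ and the output that have appeared before $u_j$ is chosen. Let $V_j$ be the span of their components in the block of $u_j$. Then $\dim V_j\le4N+1\le2T$. Suppose that
\begin{equation}\label{hidden}
|\la u_j,v\ra|\le\zeta|v|\quad\text{for all }j\text{ and all }v\in V_j.
\end{equation}
Then the segment of the $k$-th call lies in $\Omega_{2k}$. Also $z^t\in\Omega_t$: for $j>t$ this is \eqref{hidden}, and for $j=t$ the relevant component of $z^t$ is that of $x$.

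By Lemma~\ref{lem:chain}, the returned values and gradients are those of $f$. The returned minimizers are local minimizers of the corresponding restrictions of $f$, and so are the unique global ones. The simulated run is therefore the true run on $f$. Moreover $\hat x\in\Omega_T$, so Lemma~\ref{lem:gap} applies to the output.

It remains to arrange \eqref{hidden} and to show that $f$ has smoothness and strong convexity constants $L_0$ and $\mu_0$, independent of the $u_j$, with
\begin{equation}\label{cond}
L_0/\mu_0\le CT^{1+2/p}\Lambda^4.
\end{equation}

\emph{Setting (a).} Each block consists of $T^{31}\times(T/2)$ matrices, and $\alpha=1$. The only non-zero column of $u_j$ is column $\lceil j/2\rceil$. It is a uniformly random unit vector orthogonal to all the columns drawn earlier. Given the past, the squared projection of $u_j$ onto $V_j$ has mean at most $2T/(T^{31}-T)$. By Markov's inequality and a union bound, \eqref{hidden} fails with probability at most $2T^{30}/(T^{31}-T)<1/2$. The system $(u_j)$ is independent of the seed. So for some fixed system, \eqref{hidden} holds with probability at least $1/2$ over the seed.

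The singular values of the blocks of $h-h^\perp$ are the numbers $|\la u_j,h\ra|$. Hence
\begin{equation}\label{norms}
d\le\|h\|\le|h|\le\sqrt T\|h\|,\qquad\|h\|\le\sqrt2\,T^{1/p}d+|h^\perp|.
\end{equation}
Lemma~\ref{lem:curv} gives $L_0=CT\Lambda^2$ and $\mu_0=cT^{-2/p}\Lambda^{-2}$, which proves \eqref{cond}.

\emph{Setting (b).} Let the $u_j$ be the coordinate vectors of $\R^T$, and let $\alpha=1$. The function $f_t$ is strongly convex and even in each coordinate beyond $t$. By induction, the $k$-th call is supported on the first $2k-2$ coordinates, and the answers computed from $f_t$ are supported on the first $t$. Likewise $\hat x$ is supported on the first $T-2$. So $u_j\perp V_j$. The inequalities \eqref{norms} hold again and give \eqref{cond}.

\emph{Setting (c).} Use $T$ disjoint groups of $4T$ coordinates, one group for each $u_j$, and let $\alpha=\min\{1,T^{4/p-1}\}$. In group $j$, let $\xi_j$ be a vertex of the polytope $[-1,1]^{4T}\cap V_j^\perp$. At most $2T$ equations are imposed, so at least $2T$ entries of $\xi_j$ equal $\pm1$. Put $u_j=\xi_j/|\xi_j|$. Then \eqref{hidden} holds, $\|u_j\|_p\le CT^{1/p-1/2}$ and $\|u_j\|_q\le CT^{1/2-1/p}$. Consequently
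\[
d^2\le CT^{1-2/p}\|h\|^2,\quad|h|^2\le CT^{2-4/p}\|h\|^2,\quad\|h\|^2\le CT^{4/p-1}d^2+2|h^\perp|^2.
\]
Since $p\le6$, we have $\alpha\ge T^{-1/3}\ge T^{-2/p}$. Lemma~\ref{lem:curv} then gives $L_0=C\alpha T^{2-2/p}\Lambda^2$ and $\mu_0=c\alpha T^{1-4/p}\Lambda^{-2}$, which proves \eqref{cond}.

Finally, let $T$ be the largest power of two for which the right side of \eqref{cond} is at most $\kappa$. Then $N\ge c(\kappa/\ln^4\kappa)^{p/(p+2)}$ and $\Lambda\le\log_2\kappa$. Run the construction with $f$ and all $f_t$ multiplied by $\mu/\mu_0$. The resulting function is $L$-smooth and $\mu$-strongly convex, and Lemma~\ref{lem:gap} gives the stated residual. \qed

\end{document}
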